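\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lnat}{L$^{\natural}$}
\newcommand{\Mnat}{M$^{\natural}$}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Counting Shapley--Folkman Theorem\\
and the Holes in Sums of Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems of Shapley--Folkman type bound the distance from a Minkowski sum
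to its convex hull. This paper asks how many points the sum must have.
We prove a sharp lower bound, valid for all finite sets, in terms of the
intrinsic volumes of the convex hull. For integrally convex sets in $\ZZ^n$,
the sum contains at least a fraction $n^{-n/2}$ of the integer points of its
convex hull, and this is best possible if and only if a Hadamard matrix of
order $n$ exists. More precisely, the optimal fraction is $1/D_n$, where $D_n$
is the maximal determinant of a $\pm1$ matrix of order $n$, whenever
$D_n\ge\frac25 n^{n/2}$. This condition holds for all $n\le120$ and
conjecturally for all $n$. A corresponding bound is given for \Lnat-convex sets.
\end{abstract}

\noindent\textbf{Keywords}:
integrally convex set, \Lnat-convex set, Minkowski sum,
Shapley--Folkman theorem, maximal determinant, intrinsic volume

\section{Introduction}

A Minkowski sum of non-convex sets is nearly convex. The Shapley--Folkman
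theorem, which comes from equilibrium theory (Starr \cite{Sta69}),
makes this precise in terms of distance; see
Fradelizi--Madiman--Marsiglietti--Zvavitch \cite{FMMZ18} for a survey.
Murota--Tamura \cite{MT} carried the theorem over to discrete convex analysis.

We first fix notation. Throughout, $S,S_1,\dots,S_m$ are nonempty
\emph{finite} subsets of $\RR^n$, and
\[
W=S_1+\cdots+S_m=\{z^1+\cdots+z^m\mid z^i\in S_i\}.
\]
We write $\overline S$ for the convex hull, $\|\cdot\|$ for the Euclidean norm,
and $\kappa_d$ for the volume of the unit ball of $\RR^d$.
The \emph{inner radius} $r(S)$ is the least $L$ such that each point of
$\overline S$ is a convex combination of points of $S$ lying in one ball of
radius $L$. Integrally convex sets are defined in Section~\ref{SCic}.

\begin{theorem}[Shapley--Folkman--Starr \cite{Sta69}]\label{THsfs}
If $r(S_i)\le L$ for all $i$, every point of $\overline W$ is within
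Euclidean distance $L\sqrt{\min(n,m)}$ of $W$.
\end{theorem}

\begin{theorem}[{Murota--Tamura \cite[Theorems 3.1 and 3.2]{MT}}]\label{THmt}
If $n\ge2$ and all $S_i\subseteq\ZZ^n$ are integrally convex, every point of
$\overline W$ is within $\ell_\infty$-distance $(1-1/n)\min(n,m)$ of $W$,
and within Euclidean distance $\frac12\sqrt{n\min(n,m)}$ of $W$.
\end{theorem}

An integer point of $\overline W\setminus W$ is called a \emph{hole}.
An integrally convex set has no holes, but a sum of two such sets may have some.
Theorem~\ref{THmt} says how \emph{deep} the holes can be, and we ask how
\emph{many} there can be. Define
\begin{equation}\label{rhodef}
\rho(n,m)=\sup\frac{|\overline W\cap\ZZ^n|}{|W|},
\qquad \rho(n)=\sup_m\rho(n,m),
\end{equation}
where the first supremum is over integrally convex
$S_1,\dots,S_m\subseteq\ZZ^n$. Thus $1/\rho(n)$ is the least density that such a
sum can have among the integer points of its convex hull.

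Covering $\overline W$ by balls centered at $W$ gives a first answer.
Theorem~\ref{THsfs} yields
$\vol_n(\overline W)\le\kappa_n(L\sqrt n)^n|W|$, and Theorem~\ref{THmt}
bounds $\rho(n)$ by the number of integer points in the ball of radius $n/2$
about the origin. These bounds exceed $(2L)^n|W|$ and $n^{n/2}$, respectively,
by a factor $(\pi e/2+o(1))^{n/2}$, about $2.07^n$.
Refinements of Theorem~\ref{THsfs}, such as those of Budish--Reny \cite{BR20}
and Wu--Tang \cite{WT24}, cannot remove this factor, since the distance
$L\sqrt n$ is attained at the center of a cube.

We remove the factor and obtain the sharp constants.
Section~\ref{SCprelim} collects the preliminaries, and Section~\ref{SCresult}
states the results. Theorem~\ref{THgen} is a counting version of
Theorem~\ref{THsfs} for arbitrary finite sets. Theorem~\ref{THic} links
$\rho(n)$ to Hadamard's maximal determinant problem, Theorem~\ref{THload} bounds
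distance and multiplicity together, and Theorem~\ref{THL} treats
\Lnat-convex sets. The proofs are in Section~\ref{SCproof}. They rest on an
extension of Hadamard's determinant inequality from parallelepipeds to sums of
simplices (Lemma~\ref{LMkey}).

\section{Preliminaries}\label{SCprelim}

\subsection{Integrally convex sets}\label{SCic}

For $x\in\RR^n$ let ${\rm N}(x)=\{z\in\ZZ^n\mid\|x-z\|_\infty<1\}$.
A set $S\subseteq\ZZ^n$ is \emph{integrally convex} if
\begin{equation}\label{icdef}
x\in\overline{S\cap{\rm N}(x)}\qquad\text{for all }x\in\overline S .
\end{equation}
It is \emph{\Lnat-convex} if it contains $\lceil(x+y)/2\rceil$ and
$\lfloor(x+y)/2\rfloor$ whenever it contains $x$ and $y$.
See \cite{Mur03} for both notions. Direct products of integrally convex sets are
integrally convex. The progression $\{0,b,2b,\dots,tb\}$ is integrally convex for
$b\in\{0,\pm1\}^n$ and \Lnat-convex for $b\in\{0,1\}^n$.
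Sums of \Mnat-convex sets have no holes \cite[Corollary 2.2]{MT}, so for that
class there is nothing to count.

\subsection{Angles and intrinsic volumes}

The \emph{angle} of a polyhedral cone $C$ is
\[
\omega(C)=\int_C e^{-\pi\|u\|^2}\,du ,
\]
where the integral is taken in the linear span of $C$ and $\omega(\{0\})=1$.
It equals the fraction of the unit ball of that span lying in $C$, and it is
multiplicative over orthogonal sums.
For a polytope $\sigma$ we write $\vol(\sigma)$ for its volume in its own
dimension, a point having volume $1$. The angle at a vertex $v$ and the
\emph{angle sum} of $\sigma$ are
\[
\beta(v,\sigma)=\omega(\cone(\sigma-v)),\qquad
a(\sigma)=\sum_{v}\beta(v,\sigma).
\]
A parallelepiped has angle sum $1$.

For a nonempty face $F$ of a polytope $P\subseteq\RR^n$, including $F=P$,
let $C_F$ be the outer normal cone. It is orthogonal to $F$ and has dimension
$n-\dim F$. The \emph{intrinsic volumes} of $P$ are
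\begin{equation}\label{Vdef}
V_k(P)=\sum_{\dim F=k}\omega(C_F)\vol(F)\qquad(k=0,1,\dots,n).
\end{equation}
In particular $V_0=1$ and $V_n=\vol_n$, and $V_k$ is homogeneous of degree $k$.

\subsection{Maximal determinants}

Let $D_n$ be the largest determinant of an $n\times n$ matrix with entries
$\pm1$. By multilinearity it is also the largest for entries in $[-1,1]$.
The largest for entries in $\{0,1\}$ is $2^{-n}D_{n+1}$.
We have $D_n\le n^{n/2}$, with equality exactly when a Hadamard matrix of order
$n$ exists, for example when $n$ is a power of $2$.
The values for $n=2,\dots,9$ are
\begin{equation}\label{Dvalues}
2,\quad4,\quad16,\quad48,\quad160,\quad576,\quad4096,\quad14336 .
\end{equation}
We quote two facts from Brent--Osborn \cite{BO13}.
\begin{itemize}
\item[(D1)] $D_n\ge\frac12n^{n/2}$ for $n\le120$, by explicit constructions.
Rokicki et al.\ conjecture this for all $n$ \cite[Sections 1 and 5]{BO13}.
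\item[(D2)] If $h\ge4$ is the order of a Hadamard matrix, then
$D_{h+1}\ge h^{h/2}(1+\sqrt{2h/\pi})$ \cite[Lemmas 15 and 16]{BO13}.
\end{itemize}

\section{Results}\label{SCresult}

A \emph{Delaunay set} of $S$ is the set of all points of $S$ nearest to some
given point of $\RR^n$. Let $\delta(S)$ be the largest diameter of a Delaunay
set. Then $\delta(S)$ is at most the diameter of $S$, and Lemma~\ref{LMdel} shows
that $\delta(S)\le2r(S)$.

\begin{theorem}\label{THgen}
Let $S_1,\dots,S_m\subseteq\RR^n$ be finite sets, and let $\delta_i>0$ satisfy
$\delta(S_i)\le\delta_i$. Then
\[
|W|\ \ge\ \sum_{k=0}^nV_k\!\left(\frac{\overline{S_1}}{\delta_1}+\cdots+
\frac{\overline{S_m}}{\delta_m}\right).
\]
\end{theorem}

Taking $\delta_i=2L$ gives a statement under the hypothesis of
Theorem~\ref{THsfs}.

\begin{corollary}\label{COgen}
Let $L>0$. If each $S_i$ has inner radius at most $L$ or diameter at most $2L$,
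then
\[
|W|\ge\sum_{k=0}^n\frac{V_k(\overline W)}{(2L)^k},
\qquad\text{and in particular}\qquad
\vol_n(\overline W)\le(2L)^n|W| .
\]
\end{corollary}

\begin{example}
Let $m=n$, and let $S_i$ consist of the points $0,1,\dots,t_i$ on the $i$th
coordinate axis, where $t_i\ge1$. Then $r(S_i)=1/2$, and $V_k(\overline W)$ is
the $k$th elementary symmetric polynomial in $t_1,\dots,t_n$. Hence
$\sum_kV_k(\overline W)=\prod_i(t_i+1)=|W|$. No coefficient in
Corollary~\ref{COgen} can therefore be increased. Letting all $t_i\to\infty$
shows that $(2L)^n$ is optimal in the volume bound as well.
\end{example}

For integrally convex sets we put
\[
B_n=\max\left\{D_n,\ \tfrac25\,n^{n/2}\right\}\le n^{n/2}.
\]

\begin{theorem}\label{THic}
Let $n\ge2$, and let $S_1,\dots,S_m\subseteq\ZZ^n$ be integrally convex. Then
\[
|\overline W\cap\ZZ^n|\le B_n\,|W| .
\]
Moreover, $\rho(n,m)\ge D_n$ for $m\ge n$. Thus $D_n\le\rho(n)\le B_n$.
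\end{theorem}

\begin{corollary}\label{COic}
Let $n\ge2$.

\noindent{\rm(1)} $\rho(n)\le n^{n/2}$, with equality if and only if a Hadamard
matrix of order $n$ exists.

\noindent{\rm(2)} $\rho(n)=D_n$ if $n\le120$, or if $n$ or $n-1$ is the order of
a Hadamard matrix.
\end{corollary}
\begin{proof}
Part (1) is immediate. For (2) we need $D_n\ge\frac25n^{n/2}$. This is clear for
Hadamard orders and follows from (D1) for $n\le120$. For $n=h+1$, (D2) gives
\[
\frac{D_n}{n^{n/2}}\ge\Bigl(\frac h{h+1}\Bigr)^{h/2}
\frac{1+\sqrt{2h/\pi}}{\sqrt{h+1}}\ge\sqrt{\frac2{\pi e}}>0.48 .\qedhere
\]
\end{proof}

The table compares the exact values with the covering bound obtained from the
Euclidean part of Theorem~\ref{THmt}.
\[
\begin{array}{l|rrrrrrr}
n&2&3&4&5&6&7&8\\\hline
\text{covering bound}&5&19&89&573&4197&33659&306049\\
\rho(n)&2&4&16&48&160&576&4096
\end{array}
\]

\begin{example}
The basic example of a hole \cite[Example 2.1]{MT} is the sum of the two
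diagonals of the unit square. Extend the diagonals to $\{0,1,\dots,t\}\cdot(1,1)$
and $\{0,1,\dots,t\}\cdot(1,-1)$. The sum then has $(t+1)^2$ points and $t^2$
holes. By Theorem~\ref{THic} this is asymptotically the worst case: in the plane,
holes never outnumber the points of $W$.
\end{example}

The density bound also holds locally. The integer points of $\overline W$ can be
sent to nearby points of $W$ without overloading any of them.

\begin{theorem}\label{THload}
Under the hypotheses of Theorem~\ref{THic} there is a map
$\varphi:\overline W\cap\ZZ^n\to W$ such that
\[
\|x-\varphi(x)\|_\infty\le\min(n,m)+\sqrt n\quad\text{for all }x,
\qquad
|\varphi^{-1}(z)|\le\lceil B_n\rceil\quad\text{for all }z .
\]
\end{theorem}

When $B_n=D_n$ and $m\ge n$, the bound on $|\varphi^{-1}(z)|$ cannot be lowered,
even if the distance condition is dropped.
The next proposition gives the dependence on the number of summands.

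\begin{proposition}\label{PRm}
Let $n\ge2$ and $\mu=\min(n,m)$. Then
\[
(\mu/8)^{n/2}\le\rho(n,m)\le(\pi e\mu/2)^{n/2}.
\]
In addition, $\rho(n,m)\ge2^{\lfloor n/2\rfloor}$ for $m\ge2$.
\end{proposition}

For \Lnat-convex summands the role of $\pm1$ matrices is taken by $0/1$ matrices.
Define $\rho_{\rm L}(n)$ as in \eqref{rhodef}, but with \Lnat-convex $S_i$.

\begin{theorem}\label{THL}
For $n\ge6$ we have
\[
2^{-n}D_{n+1}\le\rho_{\rm L}(n)\le2^{-n}(n+1)^{(n+1)/2}.
\]
The two bounds coincide when a Hadamard matrix of order $n+1$ exists.
\end{theorem}

\begin{remark}
We know of no earlier work on $\rho(n)$. The results closest to
Theorem~\ref{THgen}, and the ideas we borrow, are the following.
\begin{itemize}
\item If every $S_i$ has two points, $\overline W$ is a zonotope.
Theorem~\ref{THgen} then follows from the classical tiling by parallelepipeds
(Shephard \cite{She74}) and Hadamard's inequality. For general summands we use
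mixed subdivisions \cite{DRS10}, which
B\"or\"oczky--Matolcsi--Ruzsa--Santos--Serra \cite{BMRSS} applied to sumsets in
the plane.
\item For a single set, Coxeter--Few--Rogers \cite{CFR59} bounded the density of
sphere coverings by comparing the volume of each Delaunay simplex with its angle
sum, the regular simplex being extremal. Lemma~\ref{LMkey} carries this
comparison over to a sum of simplices in arbitrary relative position.
\item Lemma~\ref{LMangle} is a form of an angle-sum relation of McMullen
\cite{McM75}.
\item The functional $\sum_kV_k$ was introduced by Wills \cite{Wil73} as a
conjectural \emph{upper} bound for the number of integer points in a convex body,
which fails in high dimension (Hadwiger \cite{Had79}). Here it appears as a
\emph{lower} bound for sumsets. For the upper bound we use a weaker inequality,
\eqref{weakwills} below, which follows at once from Hoeffding's inequality.
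\end{itemize}
\end{remark}

\begin{remark}
We have not proved $\rho(n)=D_n$ for every $n$. By Theorem~\ref{THic} it would
follow from the conjecture in (D1), and even from that conjecture with $2/5$ in
place of $1/2$. For $m\ll n$, Proposition~\ref{PRm} determines
$\rho(n,m)^{1/n}$ only up to a constant factor.
\end{remark}

\section{Proofs}\label{SCproof}

\subsection{Proof of Theorem \ref{THgen}}

We need four lemmas. The first gives the bound $\delta(S)\le2r(S)$ used for
Corollary~\ref{COgen}, and its discrete counterparts. Let $M$ be the positive
definite matrix with
\[
\|Mu\|^2=\sum_{j=1}^nu_j^2-\frac1{n+1}\Bigl(\sum_{j=1}^nu_j\Bigr)^2 .
\]
Then $\|Mu\|\le\|u\|$ and $\det M=(n+1)^{-1/2}$.

\begin{lemma}\label{LMdel}
{\rm(1)} $\delta(S)\le2r(S)$.

\noindent{\rm(2)} If $S$ is integrally convex, then $x-y\in\{0,\pm1\}^n$ for any
$x,y$ in a common Delaunay set.

\noindent{\rm(3)} If $S$ is \Lnat-convex, then $\delta(MS)\le\frac12\sqrt{n+1}$.
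\end{lemma}

\begin{lemma}\label{LMsub}
For any $\lambda_1,\dots,\lambda_m>0$, the polytope
$\sum_i\lambda_i\overline{S_i}$ has a polyhedral subdivision $\Sigma$ with the
following properties.

\noindent{\rm(1)} Every cell has the form $\sigma=\sum_i\lambda_i\overline{T_i}$,
where $T_i$ is a subset of a Delaunay set of $S_i$ and
$\dim\sigma=\sum_i(|T_i|-1)$.

\noindent{\rm(2)} $\Sigma$ has at most $|W|$ vertices. If all $\lambda_i=1$, they
belong to $W$.
\end{lemma}

By (1), each $\overline{T_i}$ is a simplex and at most $\min(n,m)$ of them have
positive dimension. The last fact is the Shapley--Folkman lemma.

The next lemma is the heart of the proof. For $d\ge1$ put
\[
c(d)=\frac{\kappa_d}{d+1}\left(\frac{d+3}{2d+2}\right)^{d/2}.
\]
For $d\ge4$ we have $\kappa_d\le d+1$ and $(d+3)/(2d+2)\le0.7$. Hence
\begin{equation}\label{cvalues}
c(1)=1,\quad c(2)=\frac{5\pi}{18}<1,\quad c(3)=\frac{\pi\sqrt3}8<1,\quad
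c(d)<\frac12\ \ (d\ge4).
\end{equation}

\begin{lemma}\label{LMkey}
Let $\sigma=\Delta_1+\cdots+\Delta_s$, where $\Delta_i$ is a simplex of dimension
$d_i\ge1$ and $\dim\sigma=\sum_id_i$. Let $\ell_i^2$ be the mean of the squared
edge lengths of $\Delta_i$. Then
\[
\vol(\sigma)\le a(\sigma)\prod_{i=1}^sc(d_i)\,\ell_i^{d_i}.
\]
\end{lemma}

When all $d_i=1$, this is Hadamard's inequality. For a point $\sigma$, both sides
are read as $1$.

Now let $\Sigma$ be a polyhedral subdivision of a polytope $P$. Call a cell
$\sigma$ \emph{principal} if it lies in a face $F$ of $P$ with
$\dim F=\dim\sigma$. For such a cell put
\[
C_\sigma=C_F,\qquad\gamma(\sigma)=\omega(C_F),\qquad R_\sigma=\sigma+C_\sigma .
\]
All sums over $\sigma$ below run over principal cells.

\begin{lemma}\label{LMangle}
{\rm(1)} The sets $R_\sigma$ cover $\RR^n$ and overlap only in null sets.
If $y=y'+u$ with $y'\in\sigma$ and $u\in C_\sigma$, then $y'$ is the point of $P$
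nearest to $y$.

\noindent{\rm(2)} For every vertex $v$ of $\Sigma$ we have
$\sum_{\sigma\ni v}\beta(v,\sigma)\gamma(\sigma)=1$.
\end{lemma}

Lemma~\ref{LMkey} is proved in Section~\ref{SCkey}, and the other three in
Section~\ref{SClemmas}.

To prove Theorem~\ref{THgen}, take $\Sigma$ from Lemma~\ref{LMsub} with
$\lambda_i=1/\delta_i$, and let $P=\sum_i\overline{S_i}/\delta_i$.
Each cell is a sum of simplices whose edges have length at most $1$.
Thus $a(\sigma)\ge\vol(\sigma)$ by Lemma~\ref{LMkey} and \eqref{cvalues}.
Summing Lemma~\ref{LMangle}(2) over the vertices of $\Sigma$, we obtain
\[
|W|\ \ge\ \sum_\sigma\gamma(\sigma)a(\sigma)\ \ge\
\sum_\sigma\gamma(\sigma)\vol(\sigma)\ =\ \sum_{k=0}^nV_k(P).
\]
The last equality is \eqref{Vdef}, because the principal cells of dimension
$\dim F$ in a face $F$ subdivide $F$. This proves Theorem~\ref{THgen}.

\subsection{Proofs of Theorems \ref{THic}, \ref{THload} and \ref{THL}}
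\label{SCmain}

We first bound the number of integer points in a polytope $P$. Let
$\phi(u)=\prod_j\max(1-|u_j|,0)$, so that $\int\phi=1$.

\begin{lemma}\label{LMround}
For every $y\in\RR^n$,
\[
\sum_{x\in P\cap\ZZ^n}\phi(y-x)\le e^{-2\dist(y,P)^2}.
\]
\end{lemma}
\begin{proof}
Round the coordinates of $y$ independently to adjacent integers, obtaining a
random vector $Z$ with $\EE Z=y$. Then $\Pr[Z=x]=\phi(y-x)$, so the left side is
$\Pr[Z\in P]$. We may assume $t=\dist(y,P)>0$. There is a unit vector $p$ with
$\langle p,x-y\rangle\ge t$ for all $x\in P$. The variables $p_j(Z_j-y_j)$ are
independent, have mean zero, and lie in intervals of length $|p_j|$.
Hoeffding's inequality \cite{Hoe63} gives
$\Pr[\langle p,Z-y\rangle\ge t]\le e^{-2t^2}$.
\end{proof}

For a principal cell $\sigma$ of dimension $k$ in any subdivision of $P$,
Lemma~\ref{LMangle}(1) gives
\begin{equation}\label{cellint}
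\int_{R_\sigma}e^{-2\dist(y,P)^2}dy
=\vol(\sigma)\int_{C_\sigma}e^{-2\|u\|^2}du
=\Bigl(\frac\pi2\Bigr)^{(n-k)/2}\gamma(\sigma)\vol(\sigma).
\end{equation}
Integrating Lemma~\ref{LMround} therefore yields
\begin{equation}\label{weakwills}
|P\cap\ZZ^n|\le\int_{\RR^n}e^{-2\dist(y,P)^2}dy
=\sum_{k=0}^n\Bigl(\frac\pi2\Bigr)^{(n-k)/2}V_k(P).
\end{equation}

We now prove Theorem~\ref{THic}. Let $P=\overline W$, and take $\Sigma$ from
Lemma~\ref{LMsub} with all $\lambda_i=1$. For a cell of dimension $k$ define
\[
q(\sigma)=\Bigl(\frac\pi2\Bigr)^{(n-k)/2}\frac{\vol(\sigma)}{a(\sigma)} .
\]
By \eqref{cellint}, \eqref{weakwills} and Lemma~\ref{LMangle}(2),
\begin{equation}\label{maxq}
|P\cap\ZZ^n|\le\sum_\sigma q(\sigma)\gamma(\sigma)a(\sigma)
\le|W|\max_\sigma q(\sigma).
\end{equation}
The upper bound in Theorem~\ref{THic} thus follows from the next claim.

\medskip
\noindent\textbf{Claim.} $q(\sigma)\le B_n$ for every cell $\sigma$.
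\medskip

\noindent(Proof of Claim)
Up to translation, $\sigma=\Delta_1+\cdots+\Delta_s$ as in Lemma~\ref{LMkey}.
By Lemma~\ref{LMdel}(2), each coordinate takes at most two consecutive values on
the $d_i+1$ vertices of $\Delta_i$. It therefore contributes at most
$\lfloor(d_i+1)^2/4\rfloor$ to the sum of the squared edge lengths. Dividing by
$\binom{d_i+1}2$ gives
\begin{equation}\label{ellbound}
\ell_i^2\le\frac{d_i+1}{2d_i}\,n\le n,\qquad\text{and}\qquad
\ell_i^2\le\frac23\,n\quad\text{if }d_i\ge2 .
\end{equation}
We distinguish four cases.

Case 1: $k<n$. Lemma~\ref{LMkey} gives $\vol(\sigma)/a(\sigma)\le n^{k/2}$.
Since $n>\pi/2$, it follows that
\[
q(\sigma)\le\sqrt{\pi/2}\;n^{(n-1)/2}.
\]
For $n\ge10$ this is less than $\frac25n^{n/2}$. For $n=2,\dots,9$ it is less than
$1.8$, $3.8$, $11$, $32$, $111$, $430$, $1815$, $8224$, respectively, and hence
less than $D_n$ by \eqref{Dvalues}.

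Case 2: $k=n$ and all $d_i=1$. Then $a(\sigma)=1$, and $\vol(\sigma)$ is the
absolute determinant of a matrix with entries in $\{0,\pm1\}$.
Hence $q(\sigma)\le D_n$.

Case 3: $k=n$, one $\Delta_i$ is a triangle, and the others are segments.
The three tangent cones of a triangle and their negatives tile its plane.
Hence the tangent cones at the vertices of $\sigma$ and their negatives tile
$\RR^n$, so that $a(\sigma)=1/2$. The volume of $\sigma$ is half the absolute
determinant formed by the $n-2$ segments and two edges of the triangle.
Again $q(\sigma)\le D_n$.

Case 4: $k=n$, and either some $d_i\ge3$ or two of the $d_i$ equal $2$.
Put $b(1)=1$ and $b(d)=c(d)(2/3)^{d/2}$ for $d\ge2$. By Lemma~\ref{LMkey} and
\eqref{ellbound}, $q(\sigma)\le n^{n/2}\prod_ib(d_i)$. By \eqref{cvalues}, all
$b(d)\le1$, and
\[
b(2)^2=\Bigl(\frac{5\pi}{27}\Bigr)^2<0.34,\qquad
b(3)=\frac{\pi\sqrt2}{12}<0.38,\qquad b(d)<\frac29\ \ (d\ge4).
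\]
Hence $q(\sigma)<\frac25n^{n/2}$.
\hfill(End of proof of Claim)

\medskip
For the lower bound, let $b^1,\dots,b^n$ be the columns of a $\pm1$ matrix of
determinant $D_n$. Put $S_i=\{0,b^i,\dots,tb^i\}$ for $i\le n$ and $S_i=\{0\}$
for $i>n$. Then $|W|=(t+1)^n$. The half-open parallelepiped spanned by
$tb^1,\dots,tb^n$ lies in $\overline W$ and contains $t^nD_n$ integer points.
Letting $t\to\infty$ gives $\rho(n,m)\ge D_n$ for $m\ge n$.
This proves Theorem~\ref{THic}.

\medskip
For Theorem~\ref{THload} we keep the same $P$ and $\Sigma$. For
$x\in P\cap\ZZ^n$ and a vertex $v$ of $\Sigma$, which is a point of $W$, define
\[
\tau(x,v)=\sum_{\sigma\ni v}\frac{\beta(v,\sigma)}{a(\sigma)}
\int_{R_\sigma}\phi(y-x)\,dy .
\]
Lemma~\ref{LMangle}(1) gives $\sum_v\tau(x,v)=1$. By Lemma~\ref{LMround},
\eqref{cellint}, the Claim and Lemma~\ref{LMangle}(2),
\[
\sum_x\tau(x,v)\le\sum_{\sigma\ni v}\beta(v,\sigma)\gamma(\sigma)q(\sigma)
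\le B_n .
\]
Suppose $\tau(x,v)>0$. Then there are $\sigma\ni v$ and $y\in R_\sigma$ with
$\|y-x\|_\infty<1$. The point $y'$ of $P$ nearest to $y$ lies in $\sigma$.
Projection onto $P$ is nonexpansive and fixes $x$, so $\|y'-x\|\le\sqrt n$.
Up to translation, $\sigma$ is a sum of at most $\min(n,m)$ simplices of
$\ell_\infty$-diameter $1$, so $\|y'-v\|_\infty\le\min(n,m)$.

Thus $\tau$ is a fractional assignment with loads at most $\lceil B_n\rceil$,
supported on pairs at $\ell_\infty$-distance at most $\min(n,m)+\sqrt n$.
By the integrality of bipartite transportation polytopes, there is an integral
assignment with the same properties. This is the required $\varphi$.

\medskip
For Theorem~\ref{THL}, put $P=\overline W$ and $\delta=\frac12\sqrt{n+1}$.
Since $n\ge6$, we have $\delta^2>\pi/2$. We also have
$\dist(My,MP)\le\dist(y,P)$. Apply the inequality in \eqref{weakwills} to $P$,
change variables, and apply the equality in \eqref{weakwills} to $MP$:
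\begin{align*}
|P\cap\ZZ^n|&\le\int e^{-2\dist(My,MP)^2}dy
=\sqrt{n+1}\,\sum_k\Bigl(\frac\pi2\Bigr)^{(n-k)/2}V_k(MP)\\
&\le\sqrt{n+1}\;\delta^n\sum_k\frac{V_k(MP)}{\delta^k}
\le\sqrt{n+1}\;\delta^n\,|W| .
\end{align*}
The last step is Theorem~\ref{THgen} for the sets $MS_i$, which applies by
Lemma~\ref{LMdel}(3). This is the upper bound. The lower bound comes from the
progressions used above, with $b^1,\dots,b^n$ the columns of a $0/1$ matrix of
determinant $2^{-n}D_{n+1}$.

\subsection{Proof of Lemma \ref{LMkey}}\label{SCkey}

We show that the ratio $\vol/a$ does not decrease when the simplices are made
regular and mutually orthogonal. We then estimate it for a regular simplex.

Let $\Delta_i^0$ be a regular simplex of edge length $\ell_i$ in a Euclidean space
$E_i$ of dimension $d_i$. Let $A_i:E_i\to\RR^n$ be the linear part of an affine
bijection from $\Delta_i^0$ to $\Delta_i$. On the orthogonal sum
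$E=E_1\oplus\cdots\oplus E_s$ define $Au=\sum_iA_iu_i$. The map $A$ is injective
because $\dim\sigma=\sum_id_i$. It sends
$\sigma^0=\Delta_1^0\times\cdots\times\Delta_s^0$ to a translate of $\sigma$.
With $J=\sqrt{\det(A^{\top}A)}$ we have $\vol(\sigma)=J\vol(\sigma^0)$.

Let $h_i(u_i)$ be the number of vertices $v$ of $\Delta_i^0$ with
$u_i\in\cone(\Delta_i^0-v)$. Each tangent cone of $\sigma^0$ is a product of
tangent cones of the factors, and $A$ maps it to a tangent cone of $\sigma$.
Hence $a(\sigma^0)=\prod_ia(\Delta_i^0)$ and
\[
a(\sigma)=J\int_E\prod_ih_i(u_i)\,e^{-\pi\|Au\|^2}du .
\]
Let $U_1,\dots,U_s$ be independent random vectors, where $U_i\in E_i$ has density
$h_i(u)e^{-\pi\|u\|^2}/a(\Delta_i^0)$. With $U=(U_1,\dots,U_s)$, the last formula
reads
\begin{equation}\label{angleE}
a(\sigma)=J\,a(\sigma^0)\;\EE\exp\bigl(-\pi(\|AU\|^2-\|U\|^2)\bigr).
\end{equation}

\medskip
\noindent\textbf{Claim.} $\EE\|AU\|^2=\EE\|U\|^2$.
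\medskip

\noindent(Proof of Claim)
The linear symmetry group of $\Delta_i^0$ acts irreducibly on $E_i$ and fixes no
nonzero vector. The law of $U_i$ is invariant under this group.
Hence $\EE U_i=0$ and $\EE\,U_iU_i^{\top}=t_iI$ for some scalar $t_i$.
For the same reason, the mean of $ww^{\top}$ over the edge vectors $w$ of
$\Delta_i^0$ is $(\ell_i^2/d_i)I$. The vectors $A_iw$ are the edge vectors of
$\Delta_i$, so
\[
\ell_i^2=\frac{\ell_i^2}{d_i}\tr(A_i^{\top}A_i),
\qquad\text{that is,}\qquad\tr(A_i^{\top}A_i)=d_i .
\]
The cross terms $\EE\langle A_iU_i,A_jU_j\rangle$ with $i\ne j$ vanish, since the
$U_i$ are independent and have mean zero. Therefore
\[
\EE\|AU\|^2=\sum_it_i\tr(A_i^{\top}A_i)=\sum_it_id_i=\EE\|U\|^2 .
\]
\hfill(End of proof of Claim)

\medskip
By Jensen's inequality and the Claim, the expectation in \eqref{angleE} is at
least $1$. Consequently,
\begin{equation}\label{toregular}
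\frac{\vol(\sigma)}{a(\sigma)}\le\frac{\vol(\sigma^0)}{a(\sigma^0)}
=\prod_i\frac{\vol(\Delta_i^0)}{a(\Delta_i^0)} .
\end{equation}

By scaling, it remains to show $\vol(\Delta)\le c(d)a(\Delta)$ for a regular
$d$-simplex $\Delta$ of edge length $1$. Let its vertices be $0,w^1,\dots,w^d$, so
that $\|w^j\|=1$ and $\langle w^j,w^k\rangle=1/2$ for $j\ne k$.
Let $Y=\sum_j\theta_jw^j$ be uniformly distributed on the facet opposite $0$.
The part of $\cone(\Delta)$ in the unit ball consists of the points $\xi y$ with
$y$ in this facet and $0\le\xi\le1/\|y\|$. Computing its volume and applying
Jensen's inequality, we get
\[
\kappa_d\,\beta(0,\Delta)=\vol(\Delta)\,\EE\|Y\|^{-d}
\ge\vol(\Delta)\,\bigl(\EE\|Y\|^2\bigr)^{-d/2}.
\]
Since $\sum_j\theta_j=1$ and $\EE\theta_j^2=2/(d(d+1))$,
\[
\EE\|Y\|^2=\frac12+\frac12\sum_j\EE\theta_j^2=\frac{d+3}{2d+2}.
\]
Thus $a(\Delta)=(d+1)\beta(0,\Delta)\ge\vol(\Delta)/c(d)$.
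Together with \eqref{toregular}, this proves Lemma~\ref{LMkey}.

\subsection{Proofs of Lemmas \ref{LMdel}, \ref{LMsub} and \ref{LMangle}}
\label{SClemmas}

\begin{proof}[Proof of Lemma~\ref{LMdel}]
Let $x,y\in S$ both be nearest to a point $p$, and let $w=(x+y)/2$.
For any convex combination $w=\sum_z\theta_zz$ of points of $S$,
\[
\|w-p\|^2+\sum_z\theta_z\|z-w\|^2=\sum_z\theta_z\|z-p\|^2
\ge\|x-p\|^2=\|w-p\|^2+\tfrac14\|x-y\|^2 .
\]
Hence
\begin{equation}\label{variance}
\|x-y\|^2\le4\sum_z\theta_z\|z-w\|^2 .
\end{equation}

(1) Choose the combination inside a ball of radius $r(S)$ with center $p'$.
Then $\sum_z\theta_z\|z-w\|^2\le\sum_z\theta_z\|z-p'\|^2\le r(S)^2$.

(2) By \eqref{icdef} we may choose all $z$ in ${\rm N}(w)$. The right side of
\eqref{variance} then equals the number of odd entries of $x-y$.
This forces $|x_j-y_j|\le1$ for every $j$.

(3) Let $Mx,My$ lie in a Delaunay set of $MS$, and again put $w=(x+y)/2$.
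Apply \eqref{variance} to $MS$ with the combination
$Mw=\frac12M\lceil w\rceil+\frac12M\lfloor w\rfloor$. This gives
$\|M(x-y)\|\le\|Mb\|$, where $b=\lceil w\rceil-\lfloor w\rfloor\in\{0,1\}^n$.
If $b$ has $j$ ones, then $\|Mb\|^2=j(n+1-j)/(n+1)\le(n+1)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LMsub}]
We use the standard construction of a regular fine mixed subdivision
\cite{DRS10}. For functions $f_i:S_i\to\RR$ and $p\in\RR^n$, let $T_i(p)$ be the
set of minimizers of $f_i(z)-\langle p,z\rangle$ on $S_i$. Let
$\widehat P_i\subseteq\RR^{n+1}$ be the convex hull of the graph of $f_i$.
The lower faces of $\sum_i\lambda_i\widehat P_i$ project onto the polytopes
$\sum_i\lambda_i\overline{T_i(p)}$, $p\in\RR^n$. These polytopes form a
subdivision $\Sigma$ of $\sum_i\lambda_i\overline{S_i}$.

(1) For $f_i(z)=\|z\|^2$, the sets $T_i(p)$ are the Delaunay sets. For fixed
$T\subseteq S_i$, the functions $f_i$ with $T\subseteq T_i(p)$ for some $p$ form
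a projection of a polyhedron, which is a closed set. Hence, for all $f_i$
sufficiently close to $\|z\|^2$, every $T_i(p)$ lies in a Delaunay set.

Next consider a tuple $(T_1,\dots,T_m)$ with base points $t^i\in T_i$. Suppose
that the vectors $z-t^i$, over all $i$ and $z\in T_i\setminus\{t^i\}$, satisfy a
nontrivial relation $\sum\xi_{iz}(z-t^i)=0$. If $T_i=T_i(p)$ for all $i$, then
$f_i(z)-f_i(t^i)=\langle p,z-t^i\rangle$, and so
\[
\sum\xi_{iz}\bigl(f_i(z)-f_i(t^i)\bigr)=0 .
\]
This confines $(f_1,\dots,f_m)$ to a hyperplane. There are finitely many tuples,
so we can choose the $f_i$ close to $\|z\|^2$ and off all these hyperplanes.
Then (1) holds.

(2) Each vertex of $\Sigma$ is $\sum_i\lambda_iz^i$, where $T_i(p)=\{z^i\}$ for
some $p$ and all $i$. Take two distinct vertices, given by $(p,(z^i))$ and
$(\tilde p,(\tilde z^i))$. Adding the two minimality conditions gives
$\langle p-\tilde p,z^i-\tilde z^i\rangle>0$ whenever $z^i\ne\tilde z^i$.
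Summing over $i$ shows that $\sum_iz^i\ne\sum_i\tilde z^i$.
Distinct vertices thus give distinct points of $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LMangle}]
(1) The points whose nearest point in $P$ lies in the relative interior of a face
$F$ form the set $\operatorname{relint}F+C_F$. These sets partition $\RR^n$.
Subdividing each $F$ into its principal cells gives the assertion.

(2) If $v\notin\sigma$, the closed set $R_\sigma$ does not contain $v$, by (1).
If $v\in\sigma$, then $v$ is a vertex of $\sigma$, and near $v$ the set $R_\sigma$
coincides with $v+\cone(\sigma-v)+C_\sigma$. By (1), the cones
$\cone(\sigma-v)+C_\sigma$ with $\sigma\ni v$ therefore tile $\RR^n$.
Each is an orthogonal sum, so its angle is $\beta(v,\sigma)\gamma(\sigma)$.
These angles add up to $1$.
\end{proof}

\subsection{Proof of Proposition \ref{PRm}}

For $m\ge n$ the upper bound follows from Theorem~\ref{THic}. It therefore
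suffices to prove $\rho(n,m)\le(\pi em/2)^{n/2}$, which we do using \eqref{maxq}.
Stirling's formula gives $\kappa_d\le(2\pi e/d)^{d/2}/\sqrt{\pi d}$.
By \eqref{ellbound}, a simplex of dimension $d$ in a cell satisfies
\[
c(d)\,\ell^d\le\Bigl(\frac{\pi en}{2d}\Bigr)^{d/2}
\frac{(1+3/d)^{d/2}}{(d+1)\sqrt{\pi d}}\le\Bigl(\frac{\pi en}{2d}\Bigr)^{d/2}.
\]
The last step is direct for $d=1$ and follows from $e^{3/2}<3\sqrt{2\pi}$ for
$d\ge2$. A cell of dimension $k\ge1$ involves at most $m$ simplices, so
$\prod_id_i^{-d_i}\le(m/k)^k$ by the concavity of the logarithm.
Lemma~\ref{LMkey} now gives
\[
q(\sigma)\le\Bigl(\frac\pi2\Bigr)^{n/2}\Bigl(\frac{enm}k\Bigr)^{k/2}
\le\Bigl(\frac{\pi em}2\Bigr)^{n/2},
\]
since $(enm/k)^k$ increases with $k$ for $k\le n$. For $k=0$ we have
$q(\sigma)=(\pi/2)^{n/2}$, which obeys the same bound.

For the lower bounds, taking direct products of summands shows that
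\[
\rho(n+n',m)\ge\rho(n,m)\,\rho(n',m).
\]
By Theorem~\ref{THic}, $\rho(h,m)\ge h^{h/2}$ for every power of two $h\le m$
(the case $h=1$ is trivial). Blocks of size $2$ give
$\rho(n,m)\ge2^{\lfloor n/2\rfloor}$ for $m\ge2$.

In general, let $h$ be the power of two with $\mu/2<h\le\mu$. Write $n$ as a sum
of copies of $h$ and of distinct smaller powers $2^{-j}h$.
Since $\sum_{j\ge1}j2^{-j}=2$ and $h\le n$,
\[
\rho(n,m)\ge h^{n/2}\prod_{j\ge1}\bigl(2^{-j}\bigr)^{2^{-j}h/2}
=h^{n/2}\,2^{-h}\ge(h/4)^{n/2}\ge(\mu/8)^{n/2}.
\]
This proves Proposition~\ref{PRm}.

\end{document}
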